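# A Direct Proof of Consistency for the Conditional Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Summary.** Leek (2011) showed that, in a conditional factor model with fixed sample size, the eigenvalues and leading eigenvectors of a centered Gram matrix converge almost surely as features are added. Such results are usually proved by expanding the Gram matrix into signal, noise, and cross terms, finding a limit for each, and applying matrix perturbation theory. Here we prove Leek's theorem in two short steps that use no such expansion and cite no law of large numbers or perturbation theorem. The squared length of the data in a fixed direction increases with the number of features and has linearly bounded variance, which gives convergence of the matrix. One compactness argument then handles the eigenvalues, the eigenvectors, and the estimated centering together. The proof needs only pairwise independence of the features. We also obtain almost sure recovery of the number of factors.

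**Key words:** Almost sure convergence; Factor model; Genomics; High-dimensional; Pairwise independence; Singular value decomposition.

## 1. Introduction

A genomic study typically records thousands of features on a handful of samples, and a few unobserved factors often drive much of the variation that the features share. With $m$ features and $n$ samples, the conditional factor model for the data is

$$X^m=\Gamma^mG+U^m. \tag{1}$$

The $m\times r$ loadings $\Gamma^m$ and the $r\times n$ factors $G$ are nonrandom, $r<n$, and $U^m$ is noise. The row space of $G$ is estimated by the leading right singular vectors of $X^m$, which are eigenvectors of $Z^m=m^{-1}(X^m)^TX^m$.

The study of this estimate for fixed $n$ and growing $m$ goes back to Connor and Korajczyk (1986). Bai (2003) and Fortin, Gagliardini, and Scaillet (2022) characterized when it is consistent in probability. Leek (2011, Theorem 1) proved almost sure consistency under bounded fourth moments, without requiring the loadings to be bounded or the average noise variance to converge.

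The closest later results are proved by separating signal from noise. Chen and Storey (2015) expand $Z^m$ into four terms, a decomposition they relate to Leek's, and apply a strong law of large numbers. They assume bounded loadings and bounded eighth moments. Bernstein et al. (2026) prove one limit for the Gram matrix of the noise and another for the projection of the noise on the loadings, and then use Weyl's inequality and a spectral gap argument. They assume identically distributed noise columns and a convergent average variance. Both articles allow kinds of noise that Leek does not, but neither set of hypotheses contains his. Our comparison is with the strategies these authors describe, since we did not have access to the web appendix containing Leek's own proof.

In this article we show that signal and noise need not be given separate limits. For each vector $w$, the number $\|X^mw\|^2$ can only increase when a feature is added. This property is lost in the cross terms of the expansion. If it is kept, a single variance bound yields almost sure convergence.

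The individual devices are classical. Passing to the subsequence of squares is Rajchman's method (Chung, 2001, Section 5.1). Filling the gaps by monotonicity is familiar from Etemadi (1981, 1983), and compactness is a standard route to the continuity of eigenvectors. Bernstein et al. (2026) also use a linear variance bound, on the squared length of the noise, as one of their two moment conditions. Our contribution is to apply these devices to the data as a whole, so that they are all the theorem requires.

## 2. Asymptotics of the Singular Value Decomposition

### 2.1 *Assumptions*

Throughout, $n$ and $G$ are fixed and $m\to\infty$. The assumptions of Leek (2011) are as follows.

1. The noise entries $u_{ij}$ are mutually independent, with mean zero, variance $\sigma_i^2$, and $0<\mathrm E(u_{ij}^4)\le B$.
2. $A_m=m^{-1}G^T(\Gamma^m)^T\Gamma^mG$ converges to $A=G^T\Delta G$, where $\Delta$ is positive definite.
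3. The eigenvalues of $A$ satisfy $\lambda_1>\dots>\lambda_r>\lambda_{r+1}=\dots=\lambda_n=0$.

The matrices grow by the addition of features: feature $i$ contributes a row $\gamma_i^T$ to $\Gamma^m$ and a row $u_i^T$ to $U^m$. Section 3 covers the alternative in which earlier rows may change with $m$.

Our proof uses only the following consequence of assumption 1, in which one may take $C=n^2B$.

1′. The rows $u_i$ are pairwise independent, with mean zero, covariance $\sigma_i^2I$, and $\mathrm E\|u_i\|^4\le C$.

### 2.2 *Consistency of the Eigenvalues and Eigenvectors*

For a symmetric matrix $M$, let $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ be its eigenvalues and $v_1(M),\dots,v_n(M)$ any corresponding orthonormal eigenvectors. Convergence of eigenvectors is understood up to sign.

Fix $\kappa$ with $r\le\kappa<n$. Let $\mathrm{RSS}_\kappa$ be the total residual sum of squares when the rows of $X^m$ are regressed on $v_1(Z^m),\dots,v_\kappa(Z^m)$. Leek's centered matrix is

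$$W^m=Z^m-\hat\sigma^2_{ave}I,\qquad \hat\sigma^2_{ave}=\frac{\mathrm{RSS}_\kappa}{m(n-\kappa)}.$$

Leek takes $\kappa>r$, and $\kappa<n$ is needed for the quotient to be defined.

**Theorem 1** (Leek, 2011): *Under model (1) and assumptions 1–3,*

$$\lambda_j(W^m)\to_{a.s.}\lambda_j(G^T\Delta G),\qquad j=1,\dots,n,$$

$$v_j(W^m)\to_{a.s.}v_j(G^T\Delta G),\qquad j=1,\dots,r.$$

The complete proof is in Appendix A.1, and it shows that assumption 1 can be replaced by 1′. Its first step proves that $Z^m-s_mI\to A$ almost surely, where $s_m=m^{-1}\sum_{i\le m}\sigma_i^2$.

The second step is deterministic. It uses the fact that $\hat\sigma^2_{ave}$ is an average of trailing eigenvalues, a form familiar from Tipping and Bishop (1999); see also Chen and Storey (2015). As a result, $W^m$ is unchanged when a multiple of $I$ is subtracted from $Z^m$, and it does not matter whether $s_m$ converges.

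### 2.3 *Recovering the Number of Factors*

Leek estimates $r$ by $\hat r=\#\{j:\lambda_j(W^m)\ge c_m\}$ and proves consistency in probability for thresholds of order $m^{-\eta}$. The variance bound behind Theorem 1 gives an almost sure version.

**Corollary 1:** *Suppose model (1) and assumptions 1–3 hold. Let $c_m\to0$, with $c_m\ge c\,m^{-\eta}$ for some $c>0$ and $0<\eta<1/2$. Then, almost surely, $\hat r=r$ for all large $m$.*

No rate of convergence is required in assumption 2.

## 3. The Role of the Assumptions

The notation $\Gamma^m$ could also be read as allowing entirely new loadings for every $m$. One further moment calculation covers that reading.

**Corollary 2:** *Under assumptions 1–3, Theorem 1 remains true if every row of $\Gamma^m$ is allowed to depend on $m$.*

The same freedom cannot be given to the noise, because the theorem would then be false. Take $n=3$, $r=1$, $\kappa=2$, $G=(1,0,0)$, and all loadings equal to one, so that $\lambda_1=1$. For each $m$, draw a fresh matrix $U^m$ of independent symmetric entries, with absolute value $2\sqrt m$ with probability $m^{-2}$ and absolute value 1 otherwise. All fourth moments are at most 17.

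With probability $m^{-1}(1-m^{-2})^{2m-1}\sim m^{-1}$, the second column has exactly one large entry and the third has none. By the second Borel–Cantelli lemma, this almost surely happens infinitely often. Whenever it does,

$$\lambda_1(W^m)=\lambda_1(Z^m)-\lambda_3(Z^m)\ge Z^m_{22}-Z^m_{33}=4-m^{-1}\ge3.$$

Thus $\lambda_1(W^m)$ does not converge almost surely to $\lambda_1$.

A second example shows that our proof of Theorem 1 dispenses with the fourth moment bound on linear combinations of features in Bernstein et al. (2026, Assumption 2(i)). Let $\xi_{lj}$ be independent symmetric random signs, and let $u_{ij}$ be the product of those $\xi_{lj}$ for which the $l$th binary digit of $i$ is 1. Assumption 1′ holds, so the proof applies. However, for $m=2^k-1$, the first column of $U^m$ consists entirely of ones with probability $1/(m+1)$. Hence

$$\mathrm E\Big(m^{-1/2}\sum_{i\le m}u_{i1}\Big)^4\ge \frac{m^2}{m+1},$$

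which is unbounded.

## 4. Example: Application to Genomic Residuals

To adjust for batch effects, Leek and Storey (2008) use the model

$$X^m=B^mS+\Gamma^mG+U^m, \tag{2}$$

where $S$ is a known $d\times n$ design matrix of rank $d$ and $B^m$ holds its coefficients. Let the columns of the $n\times(n-d)$ matrix $H$ be an orthonormal basis of the null space of $S$. Then $X^mH$ gives the least squares residuals in that basis. The change of basis can destroy independence within rows, but it preserves assumption 1′, so no new limit argument is needed.

**Corollary 3:** *Suppose model (2) and assumptions 1′, 2, and 3 hold, with $GS^T=0$ and $r\le\kappa<n-d$. Form $\widetilde W^m$ from $X^mH$ as $W^m$ is formed from $X^m$, with $n-d$ in place of $n$. Then $\lambda_j(\widetilde W^m)\to_{a.s.}\lambda_j$ for $j\le n-d$, and $Hv_j(\widetilde W^m)\to_{a.s.}v_j(A)$ for $j\le r$.*

This is the counterpart of Corollary 1 of Leek (2011), with the noise variance estimated from the residuals.

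## 5. Discussion

We proved Leek's theorem from a variance bound, monotonicity, and compactness of the orthogonal group. One scalar limit replaces the separate limits for the noise and cross terms. One subsequence argument replaces the separate treatment of eigenvalues, eigenvectors, and the variance estimate. Independence between features enters only when variances are added in display (3) below. The proof therefore applies unchanged to dependent features that satisfy the other assumptions, provided $\mathrm{var}(\|X^mw\|^2)=O(m)$ for each $w$.

## Appendix A: Proofs

### A.1 *Proof of Theorem 1*

Assume 1′, 2, and 3, and put $M_m=Z^m-s_mI$, where $s_m=m^{-1}\sum_{i\le m}\sigma_i^2$.

*Step 1: $M_m\to A$ almost surely.* Fix a unit vector $w$. Let $a_i=\gamma_i^TGw$ and $\varepsilon_i=u_i^Tw$, so that $\mathrm E\varepsilon_i=0$, $\mathrm E\varepsilon_i^4\le C$, and $\mathrm E\varepsilon_i^2=\sigma_i^2\le\sqrt C$. The sequence

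$$Q_m=\|X^mw\|^2=\sum_{i\le m}(a_i+\varepsilon_i)^2$$

is nondecreasing, and so is its mean $q_m=m\,w^TA_mw+\sum_{i\le m}\sigma_i^2$. By pairwise independence and assumption 2,

$$\mathrm{var}(Q_m)\le\sum_{i\le m}\mathrm E(2a_i\varepsilon_i+\varepsilon_i^2)^2\le 8\sqrt C\,m\,w^TA_mw+2Cm=O(m). \tag{3}$$

Let $T_m=Q_m-q_m$. By (3), the series $\sum_k(T_{k^2}/k^2)^2$ has finite expectation, so $T_{k^2}=o(k^2)$ almost surely. For $k^2\le m\le(k+1)^2$, monotonicity gives

$$T_{k^2}-\delta_k\le T_m\le T_{(k+1)^2}+\delta_k,$$

where

$$\delta_k=q_{(k+1)^2}-q_{k^2}\le(2k+1)\big(w^TAw+\sqrt C\big)+o(k^2)=o(k^2).$$

Hence $w^T(M_m-A_m)w=T_m/m\to0$ almost surely. Taking for $w$ the coordinate vectors $e_j$ and the finitely many vectors $(e_j+e_l)/\sqrt2$, $j\ne l$, shows that every entry of $M_m-A_m$ tends to zero almost surely. Since $A_m\to A$, the claim follows.

*Step 2: the eigen-decomposition.* Fix an outcome for which $M_m\to A$. Let $V_m$ have columns $v_1(W^m),\dots,v_n(W^m)$. The matrices $W^m$, $Z^m$, and $M_m$ differ by multiples of $I$, so

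$$V_m^TM_mV_m=\mathrm{diag}(d_{m1},\dots,d_{mn}),\qquad d_{mj}=\lambda_j(Z^m)-s_m.$$

By compactness, every subsequence has a further subsequence along which $V_m$ tends to an orthogonal matrix $V$. Along it, $V_m^TM_mV_m\to V^TAV$. This limit is diagonal with nonincreasing entries, so it equals $\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. For $j\le r$ the eigenvalue $\lambda_j$ is simple, so column $j$ of $V$ is $\pm v_j(A)$. As the subsequence was arbitrary, $d_{mj}\to\lambda_j$ for all $j$, and $v_j(W^m)\to v_j(A)$ up to sign for $j\le r$.

Finally, Pythagoras' theorem gives $\mathrm{RSS}_\kappa=\sum_{l>\kappa}\|X^mv_l(Z^m)\|^2=m\sum_{l>\kappa}\lambda_l(Z^m)$. Therefore $s_m$ cancels, and

$$\lambda_j(W^m)=d_{mj}-\frac1{n-\kappa}\sum_{l>\kappa}d_{ml}\;\longrightarrow\;\lambda_j, \tag{4}$$

because $\lambda_l=0$ for $l>\kappa\ge r$. ∎

### A.2 *Proof of Corollary 1*

This proof uses two textbook results that Theorem 1 did not need.

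- Kolmogorov's criterion (Chung, 2001, Section 5.4): if the $Y_i$ are independent, $0<b_i\uparrow\infty$, and $\sum_i\mathrm{var}(Y_i)/b_i^2<\infty$, then $b_m^{-1}\sum_{i\le m}(Y_i-\mathrm EY_i)\to0$ almost surely.
- Weyl's inequality (Horn and Johnson, 1985, Section 4.3): $|\lambda_j(M)-\lambda_j(N)|\le\|M-N\|$ for symmetric matrices, in the operator norm.

Take $Y_i=(a_i+\varepsilon_i)^2$ and $b_i=i^{1-\eta}$. Grouping the indices $2^k\le i<2^{k+1}$ and using (3),

$$\sum_i\frac{\mathrm{var}(Y_i)}{b_i^2}\le\sum_{k\ge0}2^{-2k(1-\eta)}\,\mathrm{var}(Q_{2^{k+1}})<\infty.$$

So $T_m=o(m^{1-\eta})$ almost surely, and the choices of $w$ in Step 1 give $\|M_m-A_m\|=o(m^{-\eta})$ almost surely.

The matrix $A_m$ is positive semidefinite with rank at most $r$, so $|d_{mj}|\le\|M_m-A_m\|$ for $j>r$. By the identity in (4), $\lambda_j(W^m)=o(c_m)$ for these $j$. For $j\le r$, we have $\lambda_j(W^m)\to\lambda_j>0$, while $c_m\to0$. ∎

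### A.3 *Proof of Corollary 2*

Now $a_i=a_{mi}$ may depend on $m$, and

$$T_m=\sum_{i\le m}(\varepsilon_i^2-\sigma_i^2)+2L_m,\qquad L_m=\sum_{i\le m}a_{mi}\varepsilon_i.$$

The first sum is $o(m)$ almost surely, by the argument of Step 1 with zero loadings. Mutual independence gives $\mathrm EL_m^4\le3C(\sum_ia_{mi}^2)^2=O(m^2)$. Thus $\sum_m(L_m/m)^4$ has finite expectation, and $L_m=o(m)$ almost surely. So $T_m/m\to0$ almost surely, and the rest of A.1 is unchanged. ∎

### A.4 *Proof of Corollary 3*

Since $SH=0$, we have $X^mH=\Gamma^m(GH)+U^mH$. The rows of $U^mH$ satisfy assumption 1′, and assumption 2 holds with limit $H^TAH$.

The condition $GS^T=0$ gives $GHH^T=G$, so $A=H(H^TAH)H^T$. Hence $H^TAH$ has eigenvalues $\lambda_1,\dots,\lambda_{n-d}$, and $Hv_j(H^TAH)=\pm v_j(A)$ for $j\le r$. Now apply A.1 to $X^mH$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* **71**, 135–171.

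Bernstein, A., Goldberg, L. R., Gunther, N., Kercheval, A. N., Lan, T., Lin, Y., and Yao, D. (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.

Chen, X. and Storey, J. D. (2015). Consistent estimation of low-dimensional latent structure in high-dimensional data. arXiv:1510.03497.

Chung, K. L. (2001). *A Course in Probability Theory*, 3rd edition. San Diego: Academic Press.

Connor, G. and Korajczyk, R. A. (1986). Performance measurement with the arbitrage pricing theory: A new framework for analysis. *Journal of Financial Economics* **15**, 373–394.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **55**, 119–122.

Etemadi, N. (1983). On the laws of large numbers for nonnegative random variables. *Journal of Multivariate Analysis* **13**, 187–193.

Fortin, A.-P., Gagliardini, P., and Scaillet, O. (2022). Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.

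Horn, R. A. and Johnson, C. R. (1985). *Matrix Analysis*. New York: Cambridge University Press.

Leek, J. T. (2011). Asymptotic conditional singular value decomposition for high-dimensional genomic data. *Biometrics* **67**, 344–352.

Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. *Proceedings of the National Academy of Sciences of the United States of America* **105**, 18718–18723.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *Journal of the Royal Statistical Society, Series B* **61**, 611–622.
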